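# The worst-case gap of piecewise log-sum-exp bounds on the entropy of Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a mixture of $k$ components by the upper envelope of its weighted components bounds its entropy within an additive gap of $\log k$. This bound uses $k$ affine minorants, or pieces, of the log-sum-exp function. We ask how far the gap can be reduced with $N$ pieces adapted to the mixture. For Gaussian mixtures with arbitrary covariances in a fixed dimension $d\ge2$, and for $2k\le N\le k^d$, we prove that the optimal worst-case gap is $\frac1{d+1}\log\frac{k^d}{N}+O(\log\log k)$. With linearly many pieces, the leading term thus drops from $\log k$ to $\frac{d-1}{d+1}\log k$, and no further. The upper bound extends to the Kullback-Leibler divergence, with an additional relative error of $O(1/\log k)$. On the line, $4k$ pieces already give a gap of at most $\log2$. These results count pieces and do not address running time.

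## 1 Introduction

The entropy of a mixture and the Kullback-Leibler (KL) divergence between mixtures are needed whenever such models are compared or simplified. Both involve the logarithm of a sum, so they are often replaced by bounds. Let $m=\sum_{i=1}^k\phi_i$, with $\phi_i=w_ip_i$, be a Gaussian Mixture Model (GMM) on $\mathbb R^d$ with positive weights $w_i$ and arbitrary nonsingular covariances. We write $H_\times(f:m)=-\int f\log m$ for the cross-entropy, $H(m)=H_\times(m:m)$ for the entropy, and $\mathrm{KL}(f:m)=\int f\log(f/m)$. Logarithms are natural.

Nielsen and Sun [1] bound these quantities for univariate mixtures by means of
$$\max_i\phi_i\le m\le k\max_i\phi_i .$$
They obtain a gap of $\log k$ for the entropy, and then reduce it by data-dependent corrections. The displayed inequality holds in every dimension, and it is one member of a larger family.

Let $\mathrm{lse}(y)=\log\sum_ie^{y_i}$. By convex duality, an affine function $\langle q,y\rangle+c$ lies below $\mathrm{lse}$ exactly when $q$ is a probability vector and $c\le H(q)=-\sum_iq_i\log q_i$. We call such a $q$ a *piece*. Substituting $y_i=\log\phi_i(x)$ gives a weighted Gaussian below the mixture:
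$$g_q=e^{H(q)}\prod_i\phi_i^{q_i}\le m .$$
A finite set $Q$ of pieces defines the envelope $g_Q=\max_{q\in Q}g_q$ and the upper bound $A_Q(f:m)=-\int f\log g_Q$ on the cross-entropy. The error of this bound is $\int f\Delta_Q$, where
$$\Delta_Q(x)=\log\frac{m(x)}{g_Q(x)}=\min_{q\in Q}\mathrm{KL}(q:\pi(x)),\qquad \pi_i(x)=\frac{\phi_i(x)}{m(x)}. \tag{1}$$

Several known bounds select pieces in this way. The envelope of [1] uses the $k$ vertices of the simplex, and the arithmetic-geometric mean variant in that paper uses $q=w$. The variational bound of Hershey and Olsen [2], which also gives the pairwise-KL entropy bound of Kolchinsky and Tracey [3], assigns one piece $q^{(i)}$ to each component. Its value $-\sum_iw_i\int p_i\log g_{q^{(i)}}$ is at least $A_Q(m:m)$ for $Q=\{q^{(1)},\dots,q^{(k)}\}$. The general error guarantee in [3] is $H(w)$, which is again $\log k$ for equal weights. Sharper estimates are known for clustered or separated components [3, 4], and other approximations use Taylor expansions [5] or pairwise overlaps [6]. We know of no earlier work on the best gap attainable with a given number of pieces:
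$$\Gamma_d(k,N)=\sup_m\ \inf_{|Q|\le N}\ \big(A_Q(m:m)-H(m)\big),$$
where $m$ ranges over the GMMs with $k$ components in $\mathbb R^d$.

In this work we determine this quantity up to $O(\log\log k)$ for $2k\le N\le k^d$. Throughout, $C$ and all implied constants depend only on $d$.

**Theorem 1.** *Let $d\ge2$, $k\ge3$ and $2k\le N\le k^d$, and put*
$$\gamma=\frac1{d+1}\log\frac{k^d}{N}.$$

*(a) Every GMM $m$ with $k$ components in $\mathbb R^d$ has a set $Q$ of at most $N$ pieces such that, for every probability density $f$,*
$$\int f\Delta_Q\le\gamma+C\log\log k+\frac{8}{\log k}\,\mathrm{KL}(f:m).$$

*(b) There is a GMM $m$ with $k$ components in $\mathbb R^d$ such that every set $Q$ of at most $N$ pieces satisfies*
$$\int m\Delta_Q\ge\gamma-\frac d{d+1}\log\log k-C .$$

*In particular, $\Gamma_d(k,N)=\gamma+O(\log\log k)$.*

With $N=2k$, the leading term is $\frac13\log k$ in the plane and $\frac12\log k$ in three dimensions. Reducing the worst-case gap to $o(\log k)$ takes $k^{d-o(1)}$ pieces. The line is different, since we also show that $\Gamma_1(k,4k)\le\log2$.

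The proofs treat a piece as a stored group of components, and a point $x$ as a query asking for a large stored group whose members are all significant at $x$. This lets us use tools from geometric range searching. Part (a) rests on hierarchical cuttings [7, 8]. Part (b) adapts the slabs and Heilbronn-type point sets of Chazelle's range searching lower bound [9].

Section 2 constructs the pieces and derives bounds on the KL divergence. Section 3 proves the lower bound. Section 4 treats univariate mixtures, and arbitrary log-concave minorants in the plane. Section 5 discusses limitations. The appendices prove the two geometric lemmas.

## 2 A generic construction of the pieces

In this section $d\ge2$, and a *box* is an open parallelepiped of arbitrary shape and orientation.

### 2.1 Grouping boxes

An *incidence* is a pair consisting of a point and a box containing it. The following estimate says that many incidences force many boxes to share many points. Appendix A proves it.

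**Lemma 1.** *Consider $M$ points and $B$ boxes in $\mathbb R^d$, with no point on the hyperplane of a facet. Let $u,s\ge1$ be integers such that no $u$ of the points lie in $s$ common boxes. Then the number of incidences is at most*
$$C\log^{2d}(2+M+B)\cdot us\left[\Big(\frac{MB}{us}\Big)^{\frac d{d+1}}+\frac Mu+\frac Bs\right].$$

We use it to store a few groups of boxes, so that a point lying in many boxes finds a substantial fraction of them in a single group.

**Lemma 2.** *Let $K\ge3$, $L=\log K$ and $t\ge1$. There is a number $\kappa$ depending only on $K$ and $d$, with $1\le\kappa\le CL^{2d}$, for which the following holds. In any family of $B\le K$ boxes one can select at most*
$$CL^2\left(\frac{B^d}{t^{d+1}}+\frac Bt\right)$$
*groups, each with a common point, such that almost every point lying in $n\ge3\kappa t$ boxes lies in all the boxes of a selected group of size at least $n/(6\kappa t)$.*

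*Proof.* The facet hyperplanes cut $\mathbb R^d$ into $O(K^d)$ open cells. It suffices to treat one representative point from each cell. Let $\kappa\ge1$ bound the factor $C\log^{2d}(2+M+B)$ of Lemma 1 for all sets of representatives. Put $N_0=B^d/t^{d+1}+B/t$.

For $s=1,2,4,\dots$, let $X_s$ consist of the representatives lying in at least $3\kappa ts$ and fewer than $6\kappa ts$ boxes. Only $O(L)$ of these sets are nonempty. If any is nonempty, then $B\ge t$ and so $N_0\ge1$.

Take any subset of $M\ge1$ points of $X_s$. Let $u-1\ge1$ be the largest number of them that lie in $s$ common boxes. There are at least $3\kappa tsM$ incidences. Applying Lemma 1 and dividing by $\kappa sM$ gives
$$3t\le\Big(\frac uM\Big)^{\frac1{d+1}}\Big(\frac Bs\Big)^{\frac d{d+1}}+1+\frac uM\cdot\frac Bs .$$
The first or the third term is at least $t$. Hence
$$\frac uM\ge\min\left(\frac{t^{d+1}}{B^d},\frac tB\right)\ge\frac1{N_0}.$$
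Since $u-1\ge u/2$, some group of $s$ boxes contains at least a fraction $1/(2N_0)$ of these points in its intersection.

Starting from $X_s$, we select such a group, remove those points, and repeat. The set is exhausted after $O(N_0L)$ steps. Finally, a point of $X_s$ lying in $n$ boxes has $s>n/(6\kappa t)$. ∎

### 2.2 From Gaussians to boxes

Call $x$ *$R$-typical* if the components whose Mahalanobis distance to $x$ is less than $R$ carry more than half of the posterior $\pi(x)$. The $R$-typical points form an open set.

**Lemma 3.** *Let $k$, $N$ and $\gamma$ be as in Theorem 1, and let $R\ge1$ be an integer. Every GMM with $k$ components has a set $Q$ of at most $N$ pieces such that $\Delta_Q\le\log k$ everywhere, and*
$$\Delta_Q(x)\le\gamma+C(\log R+\log\log k)$$
*at every $R$-typical point $x$.*

*Proof.* We first discretize the components. Choose affine coordinates $z$ in which $\phi_i$ is proportional to $e^{-|z|^2/2}$, and cut $(-R,R)^d$ into $(2R^2)^d$ open cubes of side $1/R$. Each cube is a box in the original coordinates, and $\log\phi_i$ varies by at most $d$ on it.

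The *level* $\lambda$ of this box is the largest integer power of $e$ not exceeding the infimum of $\phi_i$ on the box. Thus
$$\lambda\le\phi_i\le e^{d+1}\lambda\quad\text{on the box.} \tag{2}$$
There are $K=k(2R^2)^d$ boxes in total. Put $L=\log K$.

We apply Lemma 2 separately to the boxes of each level, with
$$t=C_1L^2(2R^2)^de^{\gamma},$$
where $C_1\ge1$ is a large constant. The numbers $B_\lambda$ of boxes of each level satisfy $\sum_\lambda B_\lambda=K$ and $\sum_\lambda B_\lambda^d\le K^d$. Since $e^{(d+1)\gamma}=k^d/N\ge1$, the total number of selected groups is at most
$$CL^2\left(\frac{K^d}{t^{d+1}}+\frac Kt\right)\le\frac{C(N+k)}{C_1}\le\frac N2\le N-k .$$

The boxes of a group have a common point, so they come from distinct components. Let $Q$ consist of the uniform distributions on these sets of components, together with the $k$ vertices of the simplex. Then $|Q|\le N$, and the vertices ensure that $\Delta_Q\le\log k$.

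Let $n_\lambda$ be the number of boxes of level $\lambda$ containing $x$. By (2), a group of $s$ such boxes yields a piece with $g_q(x)\ge s\lambda$. We use Lemma 2 when $n_\lambda\ge3\kappa t$, and a vertex when $1\le n_\lambda<3\kappa t$. For almost every $x$, this gives
$$g_Q(x)\ge\frac1{6\kappa t}\max_\lambda\lambda n_\lambda . \tag{3}$$

For almost every $R$-typical $x$, (2) also gives $m(x)\le2e^{d+1}\sum_\lambda\lambda n_\lambda$. Let $\lambda^*$ be the highest level present at $x$. At most $k$ boxes contain $x$, so the levels below $\lambda^*/k$ contribute at most $\lambda^*$ to the sum. There are at most $1+\log k$ other levels. Therefore
$$m(x)\le2e^{d+1}(2+\log k)\max_\lambda\lambda n_\lambda . \tag{4}$$

Combining (3) and (4),
$$\Delta_Q(x)\le\log(C\kappa t\log k)\le\gamma+C(\log R+\log\log k).$$
As $\Delta_Q$ is continuous, this extends to the whole open set of $R$-typical points. ∎

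### 2.3 Bounding the cross-entropy and the KL divergence

Take $R=\lceil\log k\rceil+d+3$, and let $E$ be the set of points that are not $R$-typical. On $E$, the components at distance at least $R$ supply at least half of $m$. Since $\mathbb E\,e^{\chi_d^2/4}=2^{d/2}$, we have
$$\int_Em\le2\Pr(\chi_d^2\ge R^2)\le2^{1+d/2}e^{-R^2/4}\le e^{-R^2/8}.$$

Apply the variational inequality $\int f\psi\le\mathrm{KL}(f:m)+\log\int me^\psi$ to $\psi=\frac{R^2}8\mathbf 1_E$. It yields
$$\int_Ef\le\frac8{R^2}\big(\mathrm{KL}(f:m)+\log2\big).$$
We now take $Q$ from Lemma 3, and use its first bound on $E$ and its second bound elsewhere. Since $R\ge\log k$, **this proves Theorem 1(a).** ∎

Let $m$ and $m'$ have $k$ and $k'$ components. Choose $Q$ and $Q'$ by Theorem 1(a), and let $G$ and $G'$ be the corresponding values of $\gamma+C\log\log k$. Write $\Delta'_{Q'}$ for the gap function (1) of $m'$. The difference of the two envelope integrals is
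$$D=A_{Q'}(m:m')-A_Q(m:m)=\mathrm{KL}(m:m')+\int m\Delta'_{Q'}-\int m\Delta_Q .$$
Both integrals are nonnegative, and Theorem 1(a) bounds both. We obtain the following.

**Corollary 1.** *For GMMs $m,m'$ and numbers of pieces in the range of Theorem 1,*
$$\frac{D-G'}{1+8/\log k'}\le\mathrm{KL}(m:m')\le D+G .$$

Each set of pieces depends only on its own mixture, so it can be reused in all comparisons.

## 3 Lower-bounding the gap for the differential entropy

The hard instance is a mixture of linear regressions with small noise. Its coefficient vectors are spread out in the following sense. The statement goes back to Chazelle [9], and Appendix B gives a proof.

**Lemma 4.** *For $k\ge3$, there are $\theta_1,\dots,\theta_k\in[0,1]^d$ such that every convex set $E$ contains at most $C(k\operatorname{vol}E+\log k)$ of them.*

Write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$ and $\hat y=(y,1)$. Let $\varphi_j$ be the standard normal density on $\mathbb R^j$. For a noise level $0<\eta\le1$, define
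$$\phi_i(y,z)=\frac1{k\eta}\,\varphi_{d-1}(y)\,\varphi_1\!\left(\frac{z-\langle\theta_i,\hat y\rangle}{\eta}\right).$$
Their sum $m$ is a GMM with equal weights. By Jensen's inequality,
$$\int m\Delta_Q=-\int m\log\frac{g_Q}m\ge-\log\int g_Q . \tag{5}$$
It is therefore enough to show that every envelope has small total mass.

### 3.1 The entropy of a piece

Fix a piece $q$. Let $\bar\theta$ and $\Sigma$ be the mean and covariance of the $\theta_i$ under $q$. For $\varepsilon>0$, put $\Sigma_\varepsilon=\Sigma+\varepsilon I$ and
$$F(\theta)=\exp\left(-\tfrac12(\theta-\bar\theta)^\top\Sigma_\varepsilon^{-1}(\theta-\bar\theta)\right).$$
Then $\sum_iq_i\log F(\theta_i)\ge-d/2$. The inequality $\langle q,y\rangle+H(q)\le\mathrm{lse}(y)$ gives $e^{H(q)-d/2}\le\sum_iF(\theta_i)$.

The superlevel sets of $F$ are convex, so Lemma 4 implies
$$\sum_iF(\theta_i)=\int_0^1\#\{i:F(\theta_i)>v\}\,dv\le C\left(k\int F+\log k\right).$$
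Here $\int F=(2\pi)^{d/2}\sqrt{\det\Sigma_\varepsilon}$. Letting $\varepsilon\to0$, we find a constant $C_0$ such that
$$e^{H(q)}\le C_0\left(k\sqrt{\det\Sigma}+\log k\right). \tag{6}$$

Call $q$ *concentrated* if $e^{H(q)}\le2C_0\log k$, and *spread* otherwise. By (6), a spread piece has $\det\Sigma>0$ and
$$e^{H(q)}\le2C_0k\sqrt{\det\Sigma}. \tag{7}$$

### 3.2 The mass of an envelope

Every concentrated piece satisfies $g_q\le2C_0\log k\cdot\max_i\phi_i$. For fixed $y$, the centres $\langle\theta_i,\hat y\rangle$ lie in an interval of length $\|\hat y\|_1$. We bound the maximum by its peak value on this interval, and by a Gaussian tail on each side. This gives
$$\int\max_i\phi_i\le\frac1k\int\varphi_{d-1}(y)\left(1+\frac{\|\hat y\|_1}{\eta}\right)dy\le\frac{d+1}{k\eta}. \tag{8}$$

Now let $q$ be spread. We have
$$\sum_iq_i\big(z-\langle\theta_i,\hat y\rangle\big)^2=\big(z-\langle\bar\theta,\hat y\rangle\big)^2+\hat y^\top\Sigma\hat y .$$
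Put $S=\Sigma/\eta^2$. Integrating in $z$ gives
$$\int g_q=\frac{e^{H(q)}}k\int\varphi_{d-1}(y)\,e^{-\hat y^\top S\hat y/2}\,dy .$$

Let $S'$ be the leading $(d-1)\times(d-1)$ block of $S$, and let $\xi>0$ be its Schur complement. Then $\det S=\xi\det S'$, and $\hat y^\top S\hat y=(y-y_0)^\top S'(y-y_0)+\xi$ for some $y_0$. Bounding $\varphi_{d-1}$ by its maximum, the last integral is at most
$$\frac{e^{-\xi/2}}{\sqrt{\det S'}}=\frac{\sqrt\xi\,e^{-\xi/2}}{\sqrt{\det S}}\le\frac{\eta^d}{\sqrt{\det\Sigma}} .$$
The determinant cancels against (7). Every spread piece therefore satisfies
$$\int g_q\le2C_0\eta^d . \tag{9}$$

We use (8) once for all the concentrated pieces, and (9) for each spread piece. For $|Q|\le N$, this gives
$$\int g_Q\le C\left(\frac{\log k}{k\eta}+N\eta^d\right).$$
Choose $\eta^{d+1}=\log k/(kN)$. The right-hand side is then $O\big(e^{-\gamma}(\log k)^{d/(d+1)}\big)$. Together with (5), **this proves Theorem 1(b).** ∎

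## 4 Case studies

### 4.1 The case of univariate Gaussian mixtures

On the line, a linear number of pieces gives a constant gap at every point.

**Theorem 2.** *For $N\ge2k-1$, every univariate GMM with $k$ components has a set $Q$ of at most $N$ pieces with*
$$\sup_x\Delta_Q(x)\le-\log\left(1-\frac{2k-2}N\right).$$
*In particular, $\Gamma_1(k,4k)\le\log2$.*

*Proof.* We perturb the envelope of [1] at random. Let $G_1,\dots,G_k$ be independent standard Gumbel variables. By the Gumbel-max identity (see [10]), at a fixed $x$ the index $i$ maximizes $\log\phi_i(x)+G_i$ with probability $\pi_i(x)$.

Almost surely, these $k$ parabolas are distinct. Any two meet at most twice, so their upper envelope has at most $2k-2$ breakpoints [11]. The expected number of breakpoints in a set is thus a measure of total mass at most $2k-2$. It has no atoms, because a tie at a fixed point has probability zero. Cut the line into $N$ intervals, each of measure at most $\delta=(2k-2)/N<1$.

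Each interval is free of breakpoints with probability at least $1-\delta$. Conditionally on this event, let $q_i$ be the probability that parabola $i$ forms the envelope on the interval. Then $\pi_i(x)\ge(1-\delta)q_i$ throughout the interval. Hence $\mathrm{KL}(q:\pi(x))\le-\log(1-\delta)$ there, and (1) finishes the proof. ∎

Each $g_q$ is a weighted Gaussian, so the integration formulas of [1] apply to the new envelope. With $4k$ and $4k'$ pieces, the resulting interval for $\mathrm{KL}(m:m')$ has length $2\log2$, in place of $\log k+\log k'$.

### 4.2 The case of exponential, Rayleigh and Gamma mixtures

Suppose that $\phi_i(x)=\omega(x)e^{a_iT(x)+b_i}$ for a scalar statistic $T$. This covers exponential and Rayleigh mixtures, Gamma mixtures with a common shape, and univariate GMMs with a common variance. Here it is enough to change the weights in the envelope.

Put $Z(\tau)=\sum_je^{a_j\tau+b_j}$ and $c_i=\inf_{\tau\in\mathbb R}Z(\tau)e^{-a_i\tau}$. Fix $\tau$, and let $a_i$ be a median of the numbers $a_j$ under the probabilities $e^{a_j\tau+b_j}/Z(\tau)$. For $\tau'\ge\tau$, keep only the terms of $Z(\tau')$ with $a_j\ge a_i$. For $\tau'\le\tau$, keep only those with $a_j\le a_i$. In both cases,
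$$Z(\tau')\ge\tfrac12Z(\tau)e^{a_i(\tau'-\tau)} .$$
Thus $c_ie^{a_i\tau}\ge Z(\tau)/2$. Since also $c_je^{a_j\tau}\le Z(\tau)$ for all $j$, we have proved the following.

**Proposition 1.** *For such a mixture, the reweighted envelope $g=\max_ic_i\,\omega\,e^{a_iT}$ satisfies $g\le m\le2g$ everywhere.*

Each $c_i$ is the value of a one-dimensional convex minimization.

### 4.3 The case of log-concave minorants in the plane

A Gaussian can lie below $m$ without being of the form $g_q$. In the plane, this extra freedom does not improve the leading term of the pointwise bound in Lemma 3.

**Proposition 2.** *Let $d=2$, $k\ge3$ and $2k\le N\le k^2$. There is a GMM $m$ with $k$ components such that, for any log-concave functions $g_1,\dots,g_N\le m$, some $2$-typical point $x$ satisfies*
$$\log\frac{m(x)}{\max_jg_j(x)}\ge\frac13\log\frac{k^2}N-C .$$

*Proof.* Let $n=\lfloor(k^2/(17N))^{1/3}\rfloor$. If $n=0$, the claim is trivial for large $C$. Otherwise $2n^2\le k$, so $W=\lfloor k/(2n^2)\rfloor\ge k/(4n^2)$.

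We use Elekes's extremal point-line configuration [12]. The grid $\{1,\dots,W\}\times\{1,\dots,nW\}$ has $nW^2\ge k^2/(16n^3)>N$ points. Each lies on $n$ of the lines $z=ay+b$ with integers $1\le a\le n$ and $|b|<nW$. There are at most $k$ such lines. Add further distinct nonvertical lines to obtain exactly $k$, and set
$$\phi_i(y,z)=c\exp\left(-\frac{y^2}{2W^2}-\frac{(z-a_iy-b_i)^2}{2\eta^2}\right),$$
where $c$ normalizes the mixture. At the grid points, $m\ge cn/\sqrt e$.

On the segment joining any two grid points, choose a point that lies on at most one line. For small enough $\eta$, we have $m\le2c$ at all these finitely many chosen points, and every grid point is $2$-typical.

Each set $\{g_j>2c\}$ is convex and avoids the chosen points, so it contains at most one grid point. Some grid point therefore has $\max_jg_j\le2c$. The ratio at that point is at least $n/(2\sqrt e)$. ∎

## 5 Concluding remarks and perspectives

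With a linear number (at least $2k$) of log-sum-exp pieces, the worst-case entropy gap for Gaussian mixtures is bounded on the line, and equals $\frac{d-1}{d+1}\log k+O(\log\log k)$ in every fixed dimension $d\ge2$.

Theorem 1 concerns the strength of a family of inequalities. Part (b) is not a lower bound on the cost of computing the entropy by other means. Part (a) does not remove the difficulty, noted in [1], of integrating over the cells of a multivariate envelope. The constants are not optimized, so the improvement over $\log k$ for $d\ge2$ is asymptotic.

Three questions remain open. The first is the exact second-order term of $\Gamma_d(k,N)$. The second is whether Lemma 3 holds with no dependence on $R$, that is, uniformly in the far tails. The third is whether arbitrary Gaussian minorants can beat $\gamma$ on average under $m$, since Proposition 2 excludes such an improvement only pointwise and only in the plane.

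## A The incidence bound for boxes

Lemma 1 is a Zarankiewicz-type bound of a familiar kind [13, 14]. We prove it because we need the explicit dependence on both $u$ and $s$. The method is the standard multilevel, primal-dual use of cuttings [8]; compare [14, Lemma 3.10].

We use Chazelle's hierarchical cutting theorem [7] (see also [8]):

*There is a constant $\rho>1$, depending only on $d$, with the following property. For any $B$ hyperplanes in $\mathbb R^d$ and $1\le r\le B$, there are subdivisions $\Xi_0=\{\mathbb R^d\},\Xi_1,\dots,\Xi_J$ into possibly unbounded simplices, with $J=\lceil\log_\rho r\rceil$. Each refines the preceding one. The subdivision $\Xi_j$ has $O(\rho^{jd})$ cells, and at most $B/\rho^j$ of the hyperplanes cross the interior of each cell.*

Put $\Lambda=\log(2+M+B)$ and $\alpha=d/(d+1)$. For a configuration or any subconfiguration, let $a$ be its number of points divided by $u$, let $b$ be its number of sets divided by $s$, and let $\iota$ be its number of incidences divided by $us$. Always $\iota\le ab$.

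We prove by induction on $\ell$ that, when each set is an intersection of $\ell$ open halfspaces,
$$\iota=O(\Lambda^\ell)\big[(ab)^\alpha+a+b\big]. \tag{10}$$
Lemma 1 is the case $\ell=2d$. Small perturbations preserve all incidences. We may therefore assume general position, and keep the points off the cell boundaries of any cutting.

For $\ell=0$, all pairs are incident. The hypothesis forces $a<1$ or $b<1$, so $\iota=ab\le a+b$.

Now let $\ell\ge1$, and distinguish one halfspace of each set. Take a hierarchical cutting of the distinguished hyperplanes with $1\le r\le b$. Call an incidence *unresolved* if its hyperplane crosses the cell of $\Xi_J$ containing its point. Assign every other incidence to the first cell $V$ of the hierarchy that contains its point and is not crossed by its hyperplane.

The sets assigned to $V\in\Xi_j$ have hyperplanes crossing the parent of $V$, so their normalized number is $b_V\le b\rho^{1-j}$. Their distinguished halfspaces contain $V$ and can be dropped. The induction hypothesis thus applies to these sets and the points in $V$.

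At each level, $\sum_Va_V=a$. Since $d(1-\alpha)=\alpha$, Hölder's inequality gives
$$\sum_{V\in\Xi_j}(a_Vb_V)^\alpha\le(b\rho^{1-j})^\alpha a^\alpha|\Xi_j|^{1-\alpha}=O\big((ab)^\alpha\big).$$
Also $\sum_Vb_V=O(br^{d-1})$. Summing over the $O(\Lambda)$ levels,
$$\iota\le O(\Lambda^\ell)\big[(ab)^\alpha+a+br^{d-1}\big]+\iota_{\rm unresolved}. \tag{11}$$

**Unbalanced configurations.** If $b\ge1$, take $r=b$. Each final cell is crossed by at most $s$ hyperplanes, so $\iota_{\rm unresolved}\le a$. Since $(ab)^\alpha\le a+b^d$, we obtain
$$\iota=O(\Lambda^\ell)(a+b^d). \tag{12}$$
If $b<1$, this follows from $\iota\le ab$.

Next split the sets into two classes, according to whether the distinguished halfspace lies above or below its boundary. Within a class, point-hyperplane duality turns the distinguished halfspaces into points and the points into halfspaces, preserving membership. The other $\ell-1$ constraints enter the argument only through the induction hypothesis, which is symmetric in $a$ and $b$. Cutting the dual space therefore gives
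$$\iota=O(\Lambda^\ell)(b+a^d). \tag{13}$$
Equations (12) and (13) prove (10) when $a>b^d$ or $b>a^d$.

**Balanced configurations.** In the remaining case, put $r=(a^d/b)^{1/(d^2-1)}$. Then $1\le r\le b$ and
$$(a/r^d)^d=b/r\ge1 .$$
Split the points of each final cell into batches of normalized size at most $2a/r^d$, using $O(r^d)$ batches in total. The unresolved incidences of a batch involve sets of normalized number at most $b/r$. Applying (13) to each batch gives
$$\iota_{\rm unresolved}=O(\Lambda^\ell)\,br^{d-1}.$$
Finally, $br^{d-1}=(ab)^\alpha$, so (11) yields (10). ∎

## B Point sets that meet convex sets sparsely

We prove Lemma 4. Draw the $\theta_i$ independently and uniformly from $[0,1]^d$. Almost surely they are in general position. For a simplex $T$ spanned by $d+1$ of them, let $T^*$ be the set where all barycentric coordinates are at most $1$. This is a homothetic copy of $T$ with ratio $-d$, so $\operatorname{vol}T^*=d^d\operatorname{vol}T$.

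Given the vertices of $T$, the number $Y$ of other points in $T^*$ is binomial with mean $\mu\le d^dk\operatorname{vol}T$. Since $\mathbb E\,e^Y\le e^{(e-1)\mu}$, Markov's inequality gives
$$\Pr\big(Y\ge2\mu+(d+2)\log k\big)\le k^{-d-2}.$$
There are at most $k^{d+1}$ simplices. Hence some realization has $Y<2\mu+(d+2)\log k$ for all of them.

Let a convex set $E$ contain at least $d+1$ of these points, and let $T\subseteq E$ be a simplex of maximum volume spanned by them. Every $\theta_i\in E$ lies in $T^*$, since otherwise replacing a vertex by $\theta_i$ would increase the volume. Thus $E$ contains at most
$$d+1+2d^dk\operatorname{vol}E+(d+2)\log k$$
of the points. ∎
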